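\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\Sopt}{\mathcal S^\star}
\newcommand{\pto}{\xrightarrow{\mathbb P}}

\title{A Short Proof that Optimism Stabilizes Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald intervals remain valid after a bandit experiment when the pull counts are
asymptotically deterministic. \citet{yan2026} proved this stability property
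for variance-inflated Thompson sampling (TS) with sub-Gaussian rewards and any
number of optimal arms. We give a self-contained proof of their theorem in
about two pages. First, a Gaussian reflection inequality compares two optimal
arms in the presence of arbitrary competitors. It charges each arm's estimation
error only to the rounds in which that arm is pulled, so no moment bound at a
random sample size is needed. Second, the sharp counts of the suboptimal arms
follow from the strong law of large numbers and a direct count of rounds. The
proof requires only that the inflation factor diverge and be $o(T)$, which
weakens the original hypothesis. It also gives a finite-horizon bound on the
imbalance between optimal arms that is free of the gaps and the number of arms.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In a bandit experiment, the sample size of an arm depends on the rewards it has
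produced, and its studentized mean need not be asymptotically normal. Normality
is restored if the algorithm is \emph{stable} in the sense of \citet{lai1982},
that is, if every pull count is asymptotically equivalent to a deterministic
sequence. Thompson sampling \citep{thompson1933} fails this test when several
arms tie for the best mean \citep{kalvit2021,han2026}.

\citet{halder2025} proposed multiplying the variance of the Gaussian indices by
a diverging factor $\sigma$, and proved stability with at most two optimal
arms. \citet{yan2026} proved it for any number of optimal arms, with $\sigma$
allowed to diverge arbitrarily slowly. Slow divergence is the main obstacle.
The standardized errors of the sample means reach size $\sqrt{\log\log T}$
along the trajectory, so they are not uniformly small compared with
$\sqrt\sigma$. Yan and Zhong therefore bound their exponential moments at the
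random pull counts, through Lyapunov estimates coupled with inverse moments of
the allocation. Their complete argument uses ten lemmas, a time-uniform
concentration inequality, and a limit law for sums of geometric variables. We
ask:
\begin{center}
Can stability be proved without controlling the moments of sample means at
random sample sizes?
\end{center}

\subsection{Contributions}

We show that it can, because \textbf{an arm's estimation error needs to be paid
for only when that arm is pulled}.

\begin{itemize}
\item \textbf{Balance from one reflection inequality.}
Lemma~\ref{lem:reflection} compares the winning probabilities of two Gaussian
indices, whatever the other indices are. It replaces the monotonicity,
rearrangement and perturbation lemmas of \citet{yan2026}. The form of its error
term also removes their two exponential-tightness lemmas and their
stopping-time localization.

\item \textbf{Suboptimal counts without waiting times.}
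One event, supplied by the strong law, controls all indices at all times. The
lower bound on a pull count then comes from a binomial variable, and the upper
bound from a first moment. No separate regret theorem, burn-in period or
geometric coupling is used.

\item \textbf{A slightly stronger result.}
The hypothesis $\sigma(\log T)^2/T\to0$ is relaxed to $\sigma/T\to0$
(Theorem~\ref{thm:main}), which is necessary when a suboptimal arm exists
(Remark~\ref{rem:sharp}). The balance among optimal arms comes with an explicit
rate (Proposition~\ref{prop:balance}).
\end{itemize}

To cover both stability theorems of \citet{yan2026}, we also include a brief
proof for their mean-bonus rule (Theorem~\ref{thm:bonus}). That proof adapts a
known argument for UCB, and we claim no new idea there.

\subsection{Related Work}

\paragraph{Stability of Thompson sampling.}
The closest work is \citet{yan2026}. Both limit laws below are theirs, and
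theirs is the only earlier proof we know at this generality. We keep their use
of a quadratic potential driven by negative feedback, and their decision to
control estimation errors on average. \citet{halder2025} assume Gaussian
rewards, at most two optimal arms, and
$\log\log T\ll\sigma\ll\sqrt{\log T}$. Both papers obtain the suboptimal counts
from waiting times between pulls, as \citet{fan2022} did for ordinary TS.
\citet{han2026} treats ordinary TS with tied optimal arms through the inverse
of the count process and a stochastic differential equation.

\paragraph{Gaussian winning probabilities.}
Among three or more independent Gaussians with a common mean, a larger variance
gives a larger chance of being the maximum. This was proved by
\citet{evans2019}, and it is the monotonicity lemma of \citet{yan2026}.
Lemma~\ref{lem:reflection} extends the non-strict form of this fact to unequal
means and arbitrary competitors.

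\paragraph{Counting arguments for bandits.}
Re-indexing a sum over rounds by the pull count of an arm is standard in regret
analysis \citep{lattimore2020}. Our bound on the rounds in which all indices
are low uses the device of \citet{agrawal2017}, who compare such rounds with
pulls of an optimal arm. The last-pull comparison in
Appendix~\ref{app:bonus} is that of \citet{khamaru2024}.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$. The letter $Z$ denotes a standard normal
variable, with density $\phi$ and upper tail $\overline\Phi$. Limits are taken
as $T\to\infty$ with the bandit instance fixed. An unlabelled sum $\sum_t$ runs
over $K\le t<T$.

\section{Preliminaries}

\subsection{Multi-armed Bandit}
There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. Put
\[
\mu^\star=\max_a\mu_a,\qquad \Delta_a=\mu^\star-\mu_a,\qquad
\Sopt=\{a:\Delta_a=0\},\qquad m=|\Sopt|.
\]
The $n$-th pull of arm $a$ returns $\mu_a+\xi_{a,n}$. The entries of the
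\emph{noise table} $(\xi_{a,n})_{a\in[K],n\ge1}$ are i.i.d., centered and
$1$-sub-Gaussian, meaning $\E e^{s\xi_{a,n}}\le e^{s^2/2}$ for all real $s$.
Drawing this table in advance gives the same law of actions and rewards as
drawing fresh noise in each round \citep[Section~4.6]{lattimore2020}.

Let $A_t$ be the arm pulled in round $t$, and $N_{a,t}$ the number of pulls of
$a$ in the first $t$ rounds. With $S_{a,n}=\xi_{a,1}+\dots+\xi_{a,n}$, the
sample mean is $\widehat\mu_{a,t}=\mu_a+S_{a,N_{a,t}}/N_{a,t}$. For each
deterministic $n$, the variable $S_{a,n}/\sqrt n$ is $1$-sub-Gaussian.

\subsection{Adaptive Inference and Stability}

\begin{definition}[Stability, \citealp{lai1982}]
An algorithm is \emph{stable} if, for each arm $a$, some deterministic
$N^\star_{a,T}\to\infty$ satisfies $N_{a,T}/N^\star_{a,T}\pto1$.
\end{definition}

For non-degenerate noise, stability makes each studentized sample mean
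asymptotically standard normal, so Wald intervals attain their nominal coverage
\citep{lai1982,khamaru2024}. This fact motivates the theorems below and is not
used in their proofs.

\section{Thompson Sampling and Optimism}

Let $(Z_{a,t})$ be i.i.d.\ standard normal variables, independent of the noise
table. Both rules start by pulling every arm once. For $K\le t<T$, they choose
as $A_{t+1}$ the arm with the largest index, where the index is
\begin{align}
\theta_{a,t+1}&=\widehat\mu_{a,t}+\sqrt{\sigma/N_{a,t}}\;Z_{a,t+1}
&&\text{(variance inflation)},\label{eq:inflate}\\
\theta_{a,t+1}&=\widehat\mu_{a,t}
+\bigl(Z_{a,t+1}+\sqrt{2\beta\log T}\bigr)/\sqrt{N_{a,t}}
&&\text{(mean bonus)}.\label{eq:bonus}
\end{align}
The parameters $\sigma$ and $\beta$ are deterministic and depend on $T$. Ties
have probability zero.

Let $\cH_t$ be generated by the \emph{entire} noise table and all $Z_{a,s}$
with $s\le t$, and put $p_{a,t}=\PP(A_{t+1}=a\mid\cH_t)$. Given $\cH_t$, the
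indices of round $t+1$ are independent Gaussians. An arm is pulled at most once
at each value of its count. Hence, if $f(1),f(2),\dots$ are nonnegative
functions of the table, then
\begin{equation}\label{eq:count}
\E\sum_t p_{a,t}\,f(N_{a,t})
=\E\sum_t\mathbf 1\{A_{t+1}=a\}\,f(N_{a,t})
\le\sum_{n=1}^T\E f(n).
\end{equation}

\section{Theoretical Guarantees}

\paragraph{Stability via variance inflation.}
The following is the main theorem of \citet{yan2026}, who assume in addition
that $\sigma(\log T)^2/T\to0$.

\begin{theorem}[Variance inflation]\label{thm:main}
Suppose that $\sigma\to\infty$ and $\sigma/T\to0$. Under
rule~\eqref{eq:inflate}:
\begin{enumerate}
\item[(a)] $N_{a,T}/T\pto1/m$ for every $a\in\Sopt$;
\item[(b)] $N_{a,T}/\bigl(\sigma\log(T/\sigma)\bigr)\pto2/\Delta_a^2$ for every
$a\notin\Sopt$.
\end{enumerate}
In particular, the rule is stable.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part~(a) rests on the following
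finite-horizon estimate.

\begin{proposition}[Pairwise balance]\label{prop:balance}
Let $\sigma\ge32$ and $T\ge K$. Under rule~\eqref{eq:inflate}, any two arms
$i\ne j$ with $\mu_i=\mu_j$ satisfy
\[
\E\Bigl[\Bigl(\frac{N_{i,T}-N_{j,T}}{T}\Bigr)^2\Bigr]
\le e\Bigl(\frac1T+\frac{32}{\sigma}\Bigr).
\]
\end{proposition}

For comparison, when all arms have the same mean, the mean-square bound of
\citet{yan2026} is $O(T^{-1}+\sigma^{-1/2})$, with a constant depending on the
number of arms.

\paragraph{Stability via mean bonus.}
We state their second stability theorem with its original hypotheses, and prove
it in Appendix~\ref{app:bonus}.

\begin{theorem}[Mean bonus]\label{thm:bonus}
Suppose that $\beta\to\infty$ and $\beta\log T/T\to0$. Under
rule~\eqref{eq:bonus}, $N_{a,T}/T\pto1/m$ for every $a\in\Sopt$, and
$N_{a,T}/(\beta\log T)\pto2/\Delta_a^2$ for every $a\notin\Sopt$.
\end{theorem}

\section{Proof Overview}

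\paragraph{Step 1. Compare two optimal arms.}
Reverse the sign of the difference of their indices, keeping the
precision-weighted average fixed. This turns a win for the more frequently
pulled arm into a win for the other one, whatever the remaining indices are. If
the two sample means coincide, the reflection preserves the law. If they
differ, Cauchy--Schwarz bounds the error, and the squared bound carries the
factor $\min\{p_{i,t},p_{j,t}\}$. That factor is what \eqref{eq:count} needs in
order to pass from random to deterministic sample sizes. A one-step expansion
of $(N_{i,t}-N_{j,t})^2$ then gives Proposition~\ref{prop:balance}.

\paragraph{Step 2. Count the pulls of a suboptimal arm.}
By the strong law, with probability tending to one, every sample mean is always
within $\varepsilon$ plus one index standard deviation of its true mean. One
standard deviation does not affect the leading exponent of a Gaussian tail. An
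arm with count $n$ thus reaches the level $\mu^\star$ with probability roughly
$e^{-n\Delta_a^2/(2\sigma)}$. Counting rounds shows that $N_{a,T}$ is, to first
order, the solution of $n=Te^{-n\Delta_a^2/(2\sigma)}$.

\section{Conclusion}
The stability of variance-inflated TS follows from a comparison of two Gaussian
indices, the counting inequality~\eqref{eq:count}, and the strong law. The
comparison uses the independence of a Gaussian difference from the
precision-weighted average. Non-Gaussian indices would require a substitute for
that step.

\appendix

\section{Proofs for Variance-Inflated Thompson Sampling}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:balance}}

\begin{lemma}[Reflection inequality]\label{lem:reflection}
Let $X\sim\mathcal N(x,u)$, $Y\sim\mathcal N(y,v)$ and $M\in[-\infty,\infty)$
be independent random variables, with $0<u\le v$. Put
\[
p=\PP(X>\max\{Y,M\}),\qquad q=\PP(Y>\max\{X,M\}),\qquad
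\rho=\frac{x-y}{\sqrt{u+v}}.
\]
Then $p-q\le\sqrt{\min\{p,q\}\,(e^{4\rho^2}-1)}$.
\end{lemma}

\begin{proof}
We may assume $p>q$. Let $\lambda=u/(u+v)\le1/2$, $D=X-Y$ and $U=X-\lambda D$,
so that
\[
X=U+\lambda D,\qquad Y=U-(1-\lambda)D.
\]
The pair $(U,D)$ is Gaussian with covariance $u-\lambda(u+v)=0$, so $U$, $D$
and $M$ are independent. Define
$F(d)=\mathbf 1\{d>0\}\,\PP(U+\lambda d>M)\in[0,1]$. Since
$1-\lambda\ge\lambda$,
\[
p=\E F(D),\qquad
q=\PP\bigl(D<0,\ U+(1-\lambda)|D|>M\bigr)\ge\E F(-D).
\]
Now $V=-D/\sqrt{u+v}$ has law $\mathcal N(-\rho,1)$, whereas $D/\sqrt{u+v}$ has
law $\mathcal N(\rho,1)$. The likelihood ratio
$\Lambda=\phi(V-\rho)/\phi(V+\rho)=e^{2\rho V}$ therefore satisfies
$\E F(D)=\E[F(-D)\Lambda]$, $\E\Lambda=1$ and $\E\Lambda^2=e^{4\rho^2}$. By
Cauchy--Schwarz and $F^2\le F$,
\[
p-q\le\E\bigl[F(-D)(\Lambda-1)\bigr]
\le\sqrt{\E F(-D)\,\operatorname{Var}\Lambda}
\le\sqrt{q\,(e^{4\rho^2}-1)}.\qedhere
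\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Put $G_t=N_{i,t}-N_{j,t}$ and
\[
h_a(n)=\exp\Bigl(\frac{8S_{a,n}^2}{\sigma n}\Bigr)-1,\qquad
\delta_t=\sqrt{p_{i,t}\,h_i(N_{i,t})+p_{j,t}\,h_j(N_{j,t})}.
\]
Lemma~\ref{lem:standard}(ii) with $s=8/\sigma$ gives $\E h_a(n)\le16/\sigma$.
Hence \eqref{eq:count} yields
\begin{equation}\label{eq:total}
\E\sum_t\delta_t^2\le32T/\sigma.
\end{equation}

\noindent\textbf{Step 1: the drift.} We claim that
\begin{equation}\label{eq:drift}
G_t\,(p_{i,t}-p_{j,t})\le|G_t|\,\delta_t.
\end{equation}
Condition on $\cH_t$ and write $n_a=N_{a,t}$. The claim is symmetric in $i$ and
$j$, so assume $n_i\ge n_j$. Apply Lemma~\ref{lem:reflection} with
$X=\theta_{i,t+1}$, $Y=\theta_{j,t+1}$ and $M=\max_{b\ne i,j}\theta_{b,t+1}$,
where $M=-\infty$ if $K=2$. Because $\mu_i=\mu_j$, Cauchy--Schwarz gives
\[
\rho^2=\frac{(S_{i,n_i}/n_i-S_{j,n_j}/n_j)^2}{\sigma(1/n_i+1/n_j)}
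\le\frac{S_{i,n_i}^2}{\sigma n_i}+\frac{S_{j,n_j}^2}{\sigma n_j}.
\]
Thus $e^{4\rho^2}-1\le\max\{h_i(n_i),h_j(n_j)\}$, and
\[
p_{i,t}-p_{j,t}
\le\sqrt{\min\{p_{i,t},p_{j,t}\}\,\max\{h_i(n_i),h_j(n_j)\}}\le\delta_t.
\]
Multiplying by $G_t\ge0$ proves \eqref{eq:drift}.

\medskip\noindent\textbf{Step 2: summation.}
Given $\cH_t$, the increment $G_{t+1}-G_t$ equals $1$ with probability
$p_{i,t}$, equals $-1$ with probability $p_{j,t}$, and is zero otherwise. By
\eqref{eq:drift},
\[
\E[G_{t+1}^2\mid\cH_t]\le G_t^2+2|G_t|\delta_t+1
\le(1+1/T)\,G_t^2+T\delta_t^2+1.
\]
Take expectations and iterate from $G_K=0$. Using $(1+1/T)^T\le e$ and
\eqref{eq:total}, we obtain $\E G_T^2\le e\,(T+32T^2/\sigma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Fix $a\notin\Sopt$ and $0<\varepsilon<\Delta_a/4$. Write $\Delta=\Delta_a$,
$c=\overline\Phi(1)$ and $L=\log(T/\sigma)$, so that $T=\sigma e^L$ and
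$L\to\infty$. Set
\[
n^-=\frac{2\sigma L}{(\Delta+3\varepsilon)^2},\qquad
n^+=\frac{2\sigma L}{(\Delta-4\varepsilon)^2}.
\]
By the strong law of large numbers, $\sup_{b,n}(|S_{b,n}|-\varepsilon n)$ is
almost surely finite, and it does not depend on $T$. Let $\cE$ be the event
that it is at most $\sqrt\sigma$. Then $\PP(\cE)\to1$, and $\cE\in\cH_t$ for
every $t$. On $\cE$ we have $|S_{b,n}|/n\le\varepsilon+\sqrt{\sigma/n}$ for all
$b$ and $n$. Hence, for every arm $b$ and all $K\le t<T$,
\begin{equation}\label{eq:sandwich}
\mu_b-\varepsilon+\sqrt{\frac{\sigma}{N_{b,t}}}\,(Z_{b,t+1}-1)
\le\theta_{b,t+1}\le
\mu_b+\varepsilon+\sqrt{\frac{\sigma}{N_{b,t}}}\,(Z_{b,t+1}+1).
\end{equation}

\medskip\noindent\textbf{Step 1: lower bound.}
Let $\kappa=(\Delta+2\varepsilon)/(\Delta+3\varepsilon)<1$. Call round $t+1$
\emph{favorable} if
\[
Z_{a,t+1}>1+\kappa\sqrt{2L}\qquad\text{and}\qquad
Z_{b,t+1}\le-1\quad\text{for all }b\ne a.
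\]
The number $B$ of favorable rounds among $K+1,\dots,T$ is binomial. By
Lemma~\ref{lem:standard}(iii),
\[
\E B=(T-K)\,c^{K-1}\,\overline\Phi\bigl(1+\kappa\sqrt{2L}\bigr)
=\sigma e^{(1-\kappa^2+o(1))L},
\]
so $\E B/n^-\to\infty$. On $\cE\cap\{N_{a,T}\le n^-\}$,
inequality~\eqref{eq:sandwich} gives
$\theta_{a,t+1}>\mu^\star+\varepsilon\ge\max_{b\ne a}\theta_{b,t+1}$ in every
favorable round, and therefore $B\le N_{a,T}\le n^-$. By Chebyshev's
inequality, for large $T$,
\begin{equation}\label{eq:lower}
\PP(\cE,\ N_{a,T}\le n^-)\le\PP(B\le\E B/2)\le4/\E B\to0.
\end{equation}

\noindent\textbf{Step 2: rounds in which all indices are low.}
Call round $t+1$ \emph{low} if
$\max_b\theta_{b,t+1}\le\mu^\star-2\varepsilon$, and let $J_1$ count the low
rounds among $K+1,\dots,T$. Fix $i\in\Sopt$ and put
\[
r_t=\PP\Bigl(\max_{b\ne i}\theta_{b,t+1}\le\mu^\star-2\varepsilon
\Bigm|\cH_t\Bigr),\qquad
f(n)=\PP\bigl(\sigma(Z-1)^2/\varepsilon^2\ge n\bigr).
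\]
On $\cE$, the left inequality in \eqref{eq:sandwich} has two consequences.
First, $Z_{i,t+1}\ge1$ implies $\theta_{i,t+1}\ge\mu^\star-\varepsilon$, so
$p_{i,t}\ge c\,r_t$ by conditional independence. Second,
$\theta_{i,t+1}\le\mu^\star-2\varepsilon$ implies
$\sigma(Z_{i,t+1}-1)^2/\varepsilon^2\ge N_{i,t}$. Round $t+1$ is therefore low
with conditional probability at most
$r_tf(N_{i,t})\le p_{i,t}f(N_{i,t})/c$. By \eqref{eq:count},
\begin{equation}\label{eq:low}
\E[J_1\mathbf 1_{\cE}]\le\frac1c\sum_{n\ge1}f(n)
\le\frac{\sigma\,\E(Z-1)^2}{c\,\varepsilon^2}
=\frac{2\sigma}{c\,\varepsilon^2}.
\end{equation}

\noindent\textbf{Step 3: upper bound.}
Let $J_2$ be the number of $t\le T$ with $Z_{a,t}>\sqrt{2L}$, so that
$\E J_2\le Te^{-L}=\sigma$. Suppose that $\cE$ holds, that $N_{a,t}\ge n^+$,
and that $a$ is pulled in a round $t+1$ that is not low. Then
$\theta_{a,t+1}>\mu^\star-2\varepsilon$, and \eqref{eq:sandwich} gives
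\[
Z_{a,t+1}>\frac{\Delta-3\varepsilon}{\Delta-4\varepsilon}\sqrt{2L}-1>\sqrt{2L}
\]
for large $T$. Hence $N_{a,T}\le\lceil n^+\rceil+J_1+J_2$ on $\cE$. By
\eqref{eq:low} and Markov's inequality,
\begin{equation}\label{eq:upper}
\PP\bigl(\cE,\ N_{a,T}>\lceil n^+\rceil+\varepsilon\sigma L\bigr)
\le\frac{1+2/(c\,\varepsilon^2)}{\varepsilon L}\to0.
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, with probability tending to one,
\[
\frac{2}{(\Delta+3\varepsilon)^2}\le\frac{N_{a,T}}{\sigma L}
\le\frac{2}{(\Delta-4\varepsilon)^2}+2\varepsilon.
\]
Since $\varepsilon$ can be arbitrarily small, part~(b) follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

For $i\in\Sopt$,
\[
\frac{mN_{i,T}}{T}
=1-\sum_{a\notin\Sopt}\frac{N_{a,T}}{T}
+\sum_{j\in\Sopt}\frac{N_{i,T}-N_{j,T}}{T}.
\]
The first sum tends to zero in probability by part~(b), because
$\sigma L/T=Le^{-L}\to0$. The second does so by
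Proposition~\ref{prop:balance}, because $\sigma\to\infty$.\qed

\begin{remark}[The condition $\sigma/T\to0$ is necessary]\label{rem:sharp}
Suppose that some arm $a$ is suboptimal and that $\sigma\ge\eta T$ along a
subsequence, with $\eta>0$ fixed. On $\cE$, by \eqref{eq:sandwich}, arm $a$
wins every round with $Z_{a,t+1}>1+(\Delta_a+2\varepsilon)/\sqrt\eta$ and
$Z_{b,t+1}\le-1$ for all $b\ne a$. These rounds have a positive limiting
frequency, so part~(a) fails.
\end{remark}

\section{Proofs for Mean-Bonus Thompson Sampling}\label{app:bonus}

\begin{proof}[Proof of Theorem~\ref{thm:bonus}]
By Lemma~\ref{lem:standard}(i) and a union bound, with probability at least
$1-4K/T$, both $|S_{a,n}|/\sqrt n$ and $|Z_{a,t}|$ are at most $2\sqrt{\log T}$
for all $a$ and all $n,t\le T$. We work on this event. Let
$\gamma_\pm=(\sqrt{2\beta}\pm4)\sqrt{\log T}$. These numbers are positive for
large $T$, and $\gamma_\pm^2\sim2\beta\log T=o(T)$. Every index satisfies
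\[
\mu_a+\gamma_-/\sqrt{N_{a,t}}\le\theta_{a,t+1}\le\mu_a+\gamma_+/\sqrt{N_{a,t}}.
\]
At its last pull, arm $a$ had count $N_{a,T}-1$ and beat any other arm $b$,
whose count was at most $N_{b,T}$. Thus
\begin{equation}\label{eq:last}
\mu_a+\frac{\gamma_+}{\sqrt{N_{a,T}-1}}\ge\mu_b+\frac{\gamma_-}{\sqrt{N_{b,T}}}
\qquad\text{for all }a,b\in[K],
\end{equation}
where the left side is $+\infty$ if $N_{a,T}=1$.

Let $i,j\in\Sopt$ and $a\notin\Sopt$. Applied to the pair $(a,i)$,
inequality~\eqref{eq:last} gives $N_{a,T}\le1+\gamma_+^2/\Delta_a^2=o(T)$.
Applied to $(i,j)$, it gives $N_{i,T}\le1+(\gamma_+/\gamma_-)^2N_{j,T}$.
Together these imply $N_{i,T}/T=1/m+o(1)$. Applied to $(i,a)$, it now gives
$\gamma_-/\sqrt{N_{a,T}}\le\Delta_a+o(1)$, which is the matching lower bound
$N_{a,T}\ge(1-o(1))\,2\beta\log T/\Delta_a^2$. All the error terms are
deterministic, so the theorem follows.
\end{proof}

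\section{Technical Lemmas}

\begin{lemma}[Standard estimates]\label{lem:standard}
Let $W$ be centered and $1$-sub-Gaussian. Then:
\begin{enumerate}
\item[(i)] $\PP(W>x)\le e^{-x^2/2}$ for $x\ge0$;
\item[(ii)] $\E e^{sW^2}\le1+2s$ for $0\le s\le1/4$;
\item[(iii)] $\log\overline\Phi(x)\sim-x^2/2$ as $x\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) is Markov's inequality for $e^{xW}$. For~(ii), take $Z$ independent of
$W$. Then
\[
\E e^{sW^2}=\E e^{\sqrt{2s}\,WZ}\le\E e^{sZ^2}=(1-2s)^{-1/2}\le1+2s,
\]
where the last step uses $(1+2s)^2(1-2s)=1+2s(1-2s-4s^2)\ge1$. Part~(iii)
follows from $\phi(x+1)\le\overline\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.
\end{proof}

\end{document}
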